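# OPTIMAL CONVERGENCE RATES FOR BLIND PARETO FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the at-risk groups are unknown, a classifier can be trained to minimize its worst risk over all subgroups of mass at least $\rho$. *Blind Pareto Fairness* (BPF) does this by repeatedly reweighting the data and calling a standard learner, with a guarantee that decays as $T^{-1/2}$ in the number of calls. In this work we determine the best possible rate. For convex hypothesis classes, an exact learner, and cross-entropy or Brier score, we give a reweighting algorithm with excess worst-group risk
$$O\Big(\frac1T\log\Big(1+\frac1{\rho T}\Big)\Big).$$
This is $O(1/(\rho T^2))$, whatever the number of samples, the size of the model, or the range of the cross-entropy. We prove a matching lower bound, including the logarithm, for all randomized reweighting procedures whenever this rate is below a constant. We also find the exact group size at which the uniform classifier becomes minimax optimal.

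## 1 INTRODUCTION

A model with good average performance may serve part of the population poorly, and the demographic labels needed to detect this are often unavailable. One response is to protect every sufficiently large subgroup at once (Hashimoto et al. (2018)). Martinez et al. (2021) combine this objective with Pareto efficiency and solve it as a game. An adversary proposes a group in the form of sample weights, and a learner fits a model to those weights. Each round is a complete training run, so the number of rounds is the main cost.

Their convergence theorem (Lemma 4.3; we use the numbering of the preprint) bounds the worst-group risk after $T$ rounds by $\gamma R^*+\sqrt{2n\rho/T}$. Here $R^*$ is the minimax risk, $n$ the sample size, and $\gamma$ the approximation factor of the learner. The objective is assumed 1-Lipschitz in the weights; for losses in $[0,C]$ the last term rescales to $C\sqrt{2/(\rho T)}$. We ask how many rounds are really needed for the convex classes and the losses that their analysis considers.

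**Main Contributions.** We propose an accelerated adversary whose excess risk with an exact learner is at most
$$\frac{3}{\kappa T}\log\Big(1+\frac{4(1-\rho)}{\rho T}\Big),$$
where $\kappa=1$ for cross-entropy and $\kappa=1/4$ for Brier score (Theorem 4.2). At a fixed group size, the number of training runs needed for accuracy $\delta$ drops from order $\delta^{-2}$ to order $\delta^{-1/2}$. The key is a regularizer whose curvature follows the weights used so far.

We then show that no reweighting procedure, deterministic or randomized, improves this rate by more than a universal constant (Theorem 4.4). The bounds match jointly in $T$ and $\rho$.

As a complement, we turn the sufficient condition for a trivial solution in their Lemma 3.2 into a necessary and sufficient one for every convex class (Lemma 3.1).

## 2 RELATED WORK

BPF instantiates the reduction of Chen et al. (2017) from robust to average-case optimization. Entropy-regularized boosting improves the dependence on group size, giving $O(\sqrt{\log(1/\rho)/T})$ for bounded losses (Warmuth et al. (2008); Zhai et al. (2021)). Faster methods exist when the optimizer can work with the model parameters (Carmon & Hausler (2022); Manoj & Patel (2026)). They use different oracles, and their bounds involve norms or dimensions of the problem.

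Two improvements can be assembled from standard tools. Exp-concave losses on convex classes satisfy the central condition (van Erven et al. (2015)), which makes the adversary's objective smooth relative to entropy. Mirror ascent then has rate $\log(1/\rho)/T$ (Bauschke et al. (2017); Lu et al. (2018)). Alternatively, if every membership probability is at least $\epsilon$, Euclidean acceleration (Nesterov (2005)) has rate $1/(\epsilon T^2)$. This floor biases the objective by up to $C\epsilon/\rho$, so tuning it again gives only order $1/T$. Our $T^{-2}$ bound is uniform in $\epsilon$ and holds at $\epsilon=0$.

Relative smoothness does not allow acceleration in general (Dragomir et al. (2022)), and the accelerated method of Hanzely et al. (2021) relies on a triangle scaling property that relative entropy lacks. The closest work to ours is Aguirre & Ostrovskii (2026). They prove an $\Omega(1/T)$ lower bound for deterministic entropy-smooth optimization on the full simplex in dimension $\Omega(T^2)$. We show that the group size constraint restores acceleration in every dimension.

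Our algorithm uses the averaging scheme of Nesterov (2005). Entropies with a fixed shift are common in online algorithms (Buchbinder et al. (2014)), whereas our shift is adaptive and its movement must be controlled. Our lower bound starts from coordinate functions with offsets, as in Guzmán & Nemirovski (2015) and Aguirre & Ostrovskii (2026), and uses memoryless perturbations in the spirit of Kalai & Vempala (2005). We add nested hidden groups to obtain the logarithmic factor.

## 3 PROBLEM FORMULATION

### 3.1 MINIMAX FAIRNESS

We are given samples $\{(x_i,y_i)\}_{i=1}^n$ and a class $\mathcal H$ of probabilistic classifiers. The class is *convex* if it is closed under averaging predictions. We write $\ell(h)\in[0,\infty)^n$ for the vector of sample losses. Operations on vectors are coordinatewise, $\mathbb E[v]=\frac1n\sum_iv_i$, and $\langle u,v\rangle=\mathbb E[uv]$.

A group of mass $\rho\in(0,1)$ is described by membership probabilities $\alpha_i\in[\epsilon,1]$ with mean $\rho$. BPF uses a small floor $\epsilon>0$ to enforce Pareto efficiency; we allow any $\epsilon\in[0,\rho]$. With $w=\alpha/\rho$ and $B=1/\rho$, the problem is
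$$R^*=\inf_{h\in\mathcal H}R(h),\qquad R(h)=\max_{w\in\mathcal W}\langle w,\ell(h)\rangle,\qquad \mathcal W=\{w\in[\epsilon B,B]^n:\mathbb E[w]=1\}.\tag{1}$$

A loss is *$\kappa$-exp-concave* if $e^{-\kappa\ell}$ is concave in the prediction. Cross-entropy has $\kappa=1$, Brier score has $\kappa=1/4$, and a squared loss bounded by $C$ has $\kappa=1/(2C)$. These are the three losses considered for BPF.

### 3.2 CRITICAL PARTITION SIZE

We first identify when the problem has a nontrivial solution. In this subsection $\epsilon=0$, and the sample may be replaced by any distribution $p(X,Y)$ with $K$ labels. Martinez et al. (2021) show that the uniform classifier $\bar h$ is minimax if $\rho\le\rho^*=K\,E_X[\min_yp(y|X)]$. The exact threshold depends on the class.

**Lemma 3.1.** *Let $\mathcal H$ be convex with $\bar h\in\mathcal H$, and let the loss be cross-entropy or Brier score. Then $\bar h$ is minimax if and only if*
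$$\rho\le\rho_c:=\inf_{h\in\mathcal H,\ c\ge0}E\big[\big(1-c\,(h_Y(X)-1/K)\big)_+\big].$$
*Moreover $\rho_c\ge\rho^*$, with equality when $\mathcal H$ contains all classifiers.*

The gap can be as large as possible. If $X$ is uniform on $\{\pm1\}^2$, $Y=X_1X_2$, and $\mathcal H$ consists of the affine classifiers, then $h_Y(X)-1/2$ always has mean zero. Thus $\rho_c=1$ while $\rho^*=0$. The expression for $\rho_c$ is a minimized buffered probability of exceedance (Mafusalov & Uryasev (2018)). Its binary linear analogue is the smallest admissible parameter of the $\nu$-SVM (Chang & Lin (2001)).

All proofs are in the Supplementary Material.

## 4 OPTIMIZATION

A *reweighting procedure* accesses $\mathcal H$ only through a solver $M$. Given nonnegative weights $w$, the solver returns a classifier $M(w)\in\mathcal H$. It is *exact* if $M(w)$ minimizes $\langle w,\ell(h)\rangle$. We need one property of the solver: for all strictly positive $w\in\mathcal W$ and all $h\in\mathcal H$,
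$$\log\big\langle w,\ e^{\kappa(\ell(M(w))-\ell(h))}\big\rangle\le\kappa\nu.\tag{2}$$
This is the central condition, and the next lemma is a standard way to obtain it (van Erven et al. (2015)).

**Lemma 4.1.** *Let $\mathcal H$ be convex and the loss $\kappa$-exp-concave. An exact solver satisfies Eq. 2 with parameters $(\kappa,0)$. If the losses lie in $[0,1/\kappa]$, a solver with additive error at most $\delta$ satisfies it with parameters $(\kappa/4,\,2\delta)$.*

Our adversary is built from the function
$$\phi(s,z)=z\log\frac{s+z}{s+B},\qquad \phi_z(s,z)=\log\frac{s+z}{s+B}+\frac z{s+z},$$
for $s\ge0$ and $z\in[0,B]$, with $\phi(s,0)=0$. The shift $s$ records how much weight a sample has received. We set
$$a_t=t(t+1),\qquad A_t=\sum_{j\le t}a_j=\frac{t(t+1)(t+2)}3,\qquad q_t=\frac{a_t}{a_{t+1}}=\frac t{t+2}.$$

---

**Algorithm 1** Accelerated Blind Pareto Fairness

**Require:** Dataset, group size $\rho$, floor $\epsilon$, constant $\kappa$, solver $M$

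Initialize $z^0=\mathbf 1$, $s^1=\mathbf 0$, $\Lambda^0=\mathbf 0$

**for** $t=1,\dots,T$ **do**

1. $w^t\leftarrow(s^t+z^{t-1})/\mathbb E[s^t+z^{t-1}]$
2. $h^t\leftarrow M(w^t)$ and $\Lambda^t\leftarrow\Lambda^{t-1}+\kappa a_t\ell(h^t)$
3. $z^t\leftarrow\arg\max_{z\in\mathcal W}\ \langle z,\Lambda^t\rangle-a_{t+1}\,\mathbb E\big[\int_0^z\phi_z(q_t(s^t+v),v)\,dv\big]$
4. $s^{t+1}\leftarrow q_t(s^t+z^t)$

**return** the distribution $P$ with mass $a_t/A_T$ on $h^t$, and its mean $\hat h$

---

The integrand in step 3 is strictly increasing in $v$. The step is therefore a separable strictly concave program with a single equality constraint, and can be solved by bisection on the multiplier. It makes no call to $M$. The algorithm does not need to know $T$ in advance.

**Theorem 4.2.** *If $M$ satisfies Eq. 2, then for all $n,T\ge1$ and $\epsilon\in[0,\rho]$,*
$$\max_{w\in\mathcal W}E_{h\sim P}\langle w,\ell(h)\rangle\le R^*+\frac3{\kappa T}\log\Big(1+\frac{4(1-\rho)}{\rho T}\Big)+\frac{T+3}4\,\nu.\tag{3}$$
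*In particular, for a convex class, a $\kappa$-exp-concave loss and an exact solver, $\hat h\in\mathcal H$ and*
$$R(\hat h)-R^*\le\frac3{\kappa T}\log\Big(1+\frac{4(1-\rho)}{\rho T}\Big)\le\frac{12(1-\rho)}{\kappa\rho T^2}.$$

The left side of Eq. 3 is the quantity bounded in the original BPF guarantee. With a positive floor, the predictions also converge to those of a Pareto efficient model.

**Corollary 4.3.** *Take Brier score, an exact solver and $\epsilon>0$, and let the prediction vectors of $\mathcal H$ form a closed convex set. Then Problem 1 has a solution $h^*$ that is unique on the sample and Pareto efficient for the least favorable partition, and*
$$\frac1n\sum_i\|\hat h(x_i)-h^*(x_i)\|_2^2\le\frac{48}{\epsilon T^2}.$$

Finally, we show that the rate is optimal. The lower bound allows arbitrary nonnegative weights, including weights outside $\mathcal W$, and unlimited computation between calls.

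**Theorem 4.4.** *There is a universal $c>0$ with the following property. Let the loss be cross-entropy or Brier score, $\rho\le1/2$, $\epsilon\le\rho/2$ and $T\ge1$. There exist a binary dataset with $n\le33T/\rho$ and a random convex class $\mathcal H$ with an exact solver, all of whose predictions lie in $[1/4,3/4]$, such that every randomized procedure making $T$ calls has probability at most $1/2$ of returning an $h\in\mathcal H$ with*
$$R(h)-R^*\le c\,\min\Big\{1,\ \frac1T\log\Big(1+\frac1{\rho T}\Big)\Big\}.$$

Thus, as $\delta\to0$, order $1/\sqrt{\rho\delta}$ training runs are necessary and sufficient for accuracy $\delta$.

## 5 DISCUSSION

We determined the rate at which reweighting can solve subgroup robustness over convex classes. For roughly the first $1/\rho$ rounds the error behaves as $1/T$ up to a logarithm. After that it decays as $1/(\rho T^2)$.

The results concern optimization on the training sample, as does the original guarantee. Optimality is among bounds that hold for every $n$, and faster rates may be possible when $n$ is much smaller than $T/\rho$.

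Solver errors accumulate in Eq. 3, as is usual under acceleration (Devolder et al. (2014)). For fixed $\rho$ and bounded losses, additive error $O(T^{-3})$ preserves the $T^{-2}$ rate. For a solver with a fixed factor $\gamma>1$, or a nonconvex class that violates Eq. 2, we do not supersede the earlier bounds. One can run both methods and keep the ensemble with the lower worst-group risk.

Future work includes finding the optimal tradeoff between the number of calls and their accuracy.

## REFERENCES

- Aguirre, Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- Bauschke, Bolte, Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- Buchbinder, Chen, Naor. Competitive analysis via regularization. *SODA*, 2014.
- Carmon, Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225, 2022.
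- Chang, Lin. Training ν-support vector classifiers: theory and algorithms. *Neural Comput.*, 2001.
- Chen, Lucier, Singer, Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.
- Devolder, Glineur, Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- Dragomir, Taylor, d'Aspremont, Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- Guzmán, Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Hanzely, Richtárik, Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*, 2021.
- Hashimoto, Srivastava, Namkoong, Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018.
- Kalai, Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
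- Lu, Freund, Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- Mafusalov, Uryasev. Buffered probability of exceedance: mathematical properties and optimization. *SIAM J. Optim.*, 2018.
- Manoj, Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.
- Martinez, Bertran, Papadaki, Rodrigues, Sapiro. Blind Pareto fairness and subgroup robustness. *ICML*, 2021.
- Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Rockafellar, Uryasev. Conditional value-at-risk for general loss distributions. *J. Bank. Finance*, 2002.
- van Erven, Grünwald, Mehta, Reid, Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- Warmuth, Glocer, Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.
- Zhai, Dan, Suggala, Kolter, Ravikumar. Boosted CVaR classification. *NeurIPS*, 2021.

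## A SUPPLEMENTARY MATERIAL

### A.1 PROOF OF LEMMA 3.1

Let $\mathcal C(Z)=\sup\{E[wZ]:0\le w\le1/\rho,\ E[w]=1\}$. This functional is monotone and positively homogeneous, and commutes with adding constants. For bounded $Z$ it equals $\inf_\eta\{\eta+E[(Z-\eta)_+]/\rho\}$ (Rockafellar & Uryasev (2002)).

Put $m_h=h_Y(X)-1/K$. The loss of $\bar h$ is constant. The difference $\ell(h)-\ell(\bar h)$ equals $-\log(1+Km_h)$ for cross-entropy and $-2m_h+\|h-\bar h\|_2^2$ for Brier score. With $b=K$ and $b=2$ respectively,
$$\ell(h)-\ell(\bar h)\ge-b\,m_h,\qquad \ell(\bar h+\tau(h-\bar h))-\ell(\bar h)=-\tau b\,m_h+O(\tau^2),$$
uniformly as $\tau\downarrow0$. So $\bar h$ fails to be minimax exactly when $\mathcal C(-m_h)<0$ for some $h\in\mathcal H$.

This means that $\eta+E[(-m_h-\eta)_+]/\rho<0$ for some $\eta$, which must be negative. With $c=-1/\eta$ the condition reads $E[(1-cm_h)_+]<\rho$. This proves the first claim.

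Since $\sum_y(1-c(h_y-1/K))_+\ge K$ at every input, we have $\rho_c\ge\rho^*$. For equality, let $h(x)$ be uniform on all labels except a least likely one, and take $c=K(K-1)$. The integrand is then $K$ on that label and zero on the others. ∎

### A.2 PROOF OF LEMMA 4.1

Let $h_0=M(w)$ and $r=\kappa(\ell(h_0)-\ell(h))$. Exp-concavity gives
$$\kappa\ell((1-\tau)h_0+\tau h)\le\kappa\ell(h_0)-\log(1-\tau+\tau e^r).$$
The mixture lies in $\mathcal H$, so $\langle w,\log(1-\tau+\tau e^r)\rangle\le\kappa\delta$.

If $\delta=0$, divide by $\tau$ and let $\tau\downarrow0$ to get $\langle w,e^r\rangle\le1$.

In the bounded case $|r|\le1$, and we take $\tau=1/2$. Then
$$\log\frac{1+e^r}2=\frac r2+\log\cosh\frac r2\ge\frac r2+\frac{r^2}9\ge2(e^{r/4}-1).$$
Hence $\log\langle w,e^{r/4}\rangle\le\kappa\delta/2=(\kappa/4)(2\delta)$. ∎

### A.3 PROOF OF THEOREM 4.2

Write $\ell^t=\ell(h^t)$ and
$$g(w)=\inf_{h\in\mathcal H}\langle w,\ell(h)\rangle,\qquad \mathrm{KL}(u\|v)=\mathbb E\big[u\log(u/v)-u+v\big].$$
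Note that $g\le R^*$ on $\mathcal W$.

By induction, $a_ts^t=\sum_{j<t}a_jz^j$. Therefore
$$w^t=\frac{a_t}{A_t}(s^t+z^{t-1})\qquad\text{and}\qquad\bar z^t:=\frac1{A_t}\sum_{j\le t}a_jz^j=\frac{a_t}{A_t}(s^t+z^t)$$
are convex combinations of points of $\mathcal W$.

At $t=1$ the integrand in step 3 tends to $-\infty$ as $v\downarrow0$. If $z^1$ had a zero coordinate, moving it slightly towards $\mathbf 1$ would increase the objective. Hence $z^1>0$, so $s^t>0$ for $t\ge2$ and $w^t>0$ for all $t$. In particular, all gradients used below exist.

**Step 1: the regularizers.** Define
$$\psi_t(z)=a_t\mathbb E[\phi(s^t,z)],\qquad V_t=\max_{z\in\mathcal W}\{\langle z,\Lambda^t\rangle-\psi_{t+1}(z)\}.$$
On $[0,B]$ we have $\phi(s,\cdot)\le0$, and
$$\phi_{zz}(s,z)=\frac1{s+z}+\frac s{(s+z)^2}\ge\frac1{s+z}.\tag{4}$$

We claim that $z^t$ attains $V_t$. Let $t\ge1$. Because $s^{t+1}=q_t(s^t+z^t)$, the objective defining $V_t$ has the same gradient at $z^t$ as the objective in step 3. It is concave, so the first-order optimality condition of step 3 proves the claim. For $t=0$, Jensen's inequality shows that $z^0=\mathbf 1$ is optimal and $V_0=2\log B$.

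By Eq. 4, the function $\psi_t(z)-a_t\mathbb E[(s^t+z)\log(s^t+z)]$ is convex. The Bregman divergence of $\psi_t$ therefore satisfies
$$D_{\psi_t}(z^t,z^{t-1})\ge a_t\,\mathrm{KL}(s^t+z^t\,\|\,s^t+z^{t-1})=A_t\,\mathrm{KL}(\bar z^t\|w^t).$$
Optimality of $z^{t-1}$ gives $\langle z^t,\Lambda^{t-1}\rangle-\psi_t(z^t)\le V_{t-1}-D_{\psi_t}(z^t,z^{t-1})$. Combining these facts,
$$V_t-V_{t-1}\le\Big[\kappa a_t\langle z^t,\ell^t\rangle-A_t\,\mathrm{KL}(\bar z^t\|w^t)\Big]+\Big[\psi_t(z^t)-\psi_{t+1}(z^t)\Big].\tag{5}$$

**Step 2: the first bracket.** For $u,w\in\mathcal W$ with $w>0$, Jensen's inequality gives $\langle u,r\rangle\le\mathrm{KL}(u\|w)+\log\langle w,e^r\rangle$. Apply this with $r=\kappa(\ell^t-\ell(h))$, use Eq. 2, and take the infimum over $h$:
$$\kappa\langle\bar z^t,\ell^t\rangle-\mathrm{KL}(\bar z^t\|w^t)\le\kappa g(\bar z^t)+\kappa\nu.$$
We also have $a_tz^t=A_t\bar z^t-A_{t-1}\bar z^{t-1}$ and $\langle\bar z^{t-1},\ell^t\rangle\ge g(\bar z^{t-1})$, where $A_0=0$ and $\bar z^0=\mathbf 1$. So the first bracket is at most
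$$\kappa\big(A_tg(\bar z^t)-A_{t-1}g(\bar z^{t-1})+A_t\nu\big).\tag{6}$$

**Step 3: the second bracket.** This is the cost of changing the regularizer. We bound it independently of the shifts, however small they are.

Coordinates with $z_i^t=0$ contribute nothing. Fix a coordinate with $z=z^t_i>0$, and put
$$v=s_i^t+z,\qquad\theta=1-q_t=\frac2{t+2},\qquad F(u)=\log\Big(1+\frac{B-z}u\Big).$$
Then $\phi(s,z)=-zF(s+z)$ and $s_i^{t+1}+z=q_tv+\theta\,(z/\theta)$. Since $F$ is convex on $(0,\infty)$,
$$a_t\phi(s_i^t,z)-a_{t+1}\phi(s_i^{t+1},z)=a_{t+1}z\big[F(q_tv+z)-q_tF(v)\big]\le a_{t+1}\theta\,z\log\Big(1+\frac{\theta(B-z)}z\Big).$$
Average over the coordinates and apply Jensen's inequality with probabilities $z_i^t/n$. As $\mathbb E[B-z^t]=B-1$ and $a_{t+1}\theta=2(t+1)$, we obtain
$$\psi_t(z^t)-\psi_{t+1}(z^t)\le d_{t+1},\qquad d_t:=2t\log\Big(1+\frac{2(B-1)}{t+1}\Big).\tag{7}$$

**Step 4: summation.** Since $V_0=d_1$ and $\psi_{T+1}\le0$, Eqs. 5–7 give
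$$\max_{w\in\mathcal W}\langle w,\Lambda^T\rangle\le V_T\le\kappa A_Tg(\bar z^T)+\kappa\nu\sum_{t=1}^TA_t+\sum_{t=1}^{T+1}d_t.$$
Here $\sum_{t\le T}A_t=A_T(T+3)/4$. Also $\sum_{t\le T+1}2t=(T+1)(T+2)$ and $\sum_{t\le T+1}\frac{4t}{t+1}\le4(T+1)$, so concavity of the logarithm yields
$$\sum_{t=1}^{T+1}d_t\le(T+1)(T+2)\log\Big(1+\frac{4(B-1)}{T+2}\Big).$$
Dividing by $\kappa A_T$ and using $g(\bar z^T)\le R^*$ proves Eq. 3. The second statement follows from Lemma 4.1, because exp-concave losses are convex. ∎

### A.4 PROOF OF COROLLARY 4.3

By the minimax theorem, Problem 1 has a saddle point $(h^*,w^*)$. Since $h^*$ minimizes the quadratic $\langle w^*,\ell(h)\rangle$ over a convex set, every $h\in\mathcal H$ satisfies
$$R(h)-R^*\ge\langle w^*,\ell(h)-\ell(h^*)\rangle\ge\langle w^*,\|h-h^*\|_2^2\rangle\ge\frac\epsilon\rho\,\mathbb E\|h-h^*\|_2^2.$$
So any classifier that differs from $h^*$ on the sample is strictly worse on the group $\rho w^*$. This gives uniqueness and Pareto efficiency. The bound follows from Theorem 4.2 with $\kappa=1/4$. ∎

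### A.5 PROOF OF THEOREM 4.4

Each vertex of the hard class harms a small hidden group, so a good classifier must mix many vertices. We show that the solver reveals them slowly.

**Parameters.** Let $r=1/(\rho T)$. We distinguish two cases.

- **Case I** ($r<2^{19}$): set $D=0$ and $G=2^{-23}r$.
- **Case II** ($r\ge2^{19}$): set $D=\min\{T,\lfloor\log_{16}(2^{-15}r)\rfloor\}\ge1$ and $G=1/16$.

Put $\rho'=16^D\rho$. In both cases $G\le1/16$, $\rho'\le1/2$ and $G\rho'T\le2^{-19}$. In Case II, moreover, $\rho'\le2^{-15}$. Define
$$\tau=\frac T{\max\{D,1\}},\quad k=\lceil32\tau\rceil,\quad N=\lfloor k/\rho'\rfloor,\quad d=32G^2,\quad\Delta=\frac{dT}\tau,\quad\sigma=\frac{8k\Delta}N.$$
Then $32\le k\le33\tau$ and $N\ge\max\{2k,\ k/(2\rho')\}$. Consequently
$$\sigma\le\frac{512\,G^2\rho'T}\tau\le\frac{2^{-10}G}\tau\le\frac G{30k}.$$

**The instance.** Take $n=16^DN\le k/\rho$ distinct inputs with arbitrary binary labels. Identify $b\in[-1/4,1/4]^n$ with the classifier that gives probability $1/2-b_j$ to the label of sample $j$. Its loss on that sample is $f(b_j)$, where $f(u)=-\log(1/2-u)$ or $f(u)=2(1/2+u)^2$. On $[-1/4,1/4]$ both functions satisfy
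$$f'>0,\qquad0\le(\log f')'\le4,\qquad 2u\le f(u)-f(0)\le2u+8u^2.\tag{8}$$

Split the samples into $N$ blocks $S_{i,0}$ of size $16^D$, and view each block as the leaves of a 16-ary tree. For each block, independently draw:

- a uniform root-to-leaf path, which defines nested sets $S_{i,0}\supset\dots\supset S_{i,D}$, the last being a single sample;
- an exponential offset $\xi_i$ with mean $\Delta$.

Call block $i$ *present* if $\xi_i\le\sigma$. Its vertices are $b^{i,l}=\xi_i\mathbf 1+u^{i,l}$, where
$$u^{i,0}=G\,\mathbf 1_{S_{i,0}},\qquad u^{i,l}=G\,(2\cdot\mathbf 1_{S_{i,l}}-\mathbf 1_{S_{i,l-1}})\quad(1\le l\le D).$$
Let $\mathcal H$ be the convex hull of the vertices of the present blocks, or $\{0\}$ if there are none. All entries lie in $[-G,G+\sigma]\subset[-1/4,1/4]$.

The solver breaks ties as follows. Among the optimal mixing vectors $\lambda$, it keeps those minimizing $\sum_{i,l}l\,\lambda_{i,l}$. Of these it takes the one of least Euclidean norm, and returns $b=\sum\lambda_{i,l}b^{i,l}$.

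Normalize a query to a probability vector $\mu$, and write $\mu_i=\mu(S_{i,0})$ for the mass of block $i$. Given an optimal $\lambda$ with mixture $b$, let $\beta$ be the probability vector proportional to $\mu f'(b)$. By first-order optimality, every vertex with $\lambda_{i,l}>0$ minimizes the dot product
$$v_{i,l}:=\beta\cdot b^{i,l}$$
among the vertices of $\mathcal H$. The entries of $b$ differ by at most $2G$, so Eq. 8 gives
$$\Gamma^{-1}\mu\le\beta\le\Gamma\mu,\qquad\Gamma=e^{8G}\le\sqrt e.\tag{9}$$

**Revealing the instance.** We condition on the random bits of the procedure and reveal the instance gradually. A block is *open* once its offset is revealed, and *closed* before that. Each closed block has a threshold $\pi_i\le\sigma$, initially zero, and all that is known about the block is that $\xi_i>\pi_i$. We use two operations.

- *Search*$(c)$. Open the closed present block $j$ that minimizes $\xi_j+c_j$. For every other closed block, set $\pi_i\leftarrow\max\{\pi_i,\min\{\sigma,\ \xi_j+c_j-c_i\}\}$.
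- *Raise*. For every closed block, set $\pi_i\leftarrow\min\{\sigma,\ \pi_i+d\mu_i\}$. Open the blocks with $\xi_i\le\pi_i$ and reveal their whole paths.

If Search finds no block, we set all thresholds to $\sigma$ and reveal the paths of all open blocks. Then $\mathcal H$ is known and no further operations are performed.

Both operations reveal only a separate lower bound on each offset that stays closed. So, given the past, the excesses $\xi_i-\pi_i$ of the closed blocks are independent exponentials with mean $\Delta$. The unrevealed path steps remain uniform and independent of them. Ties have probability zero.

We now describe how a query $\mu$ is processed, and check that the solver uses only revealed vertices.

*Case I.* Run Search with $c_i=G\Gamma\mu_i$, which opens some block $j$, and then run Raise. A present block $i$ that stays closed has $\xi_i>\xi_j+c_j-c_i+d\mu_i$. Since $G(\Gamma-\Gamma^{-1})=2G\sinh(8G)\le d$, Eq. 9 gives
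$$v_{i,0}\ge\xi_i+G\mu_i/\Gamma>\xi_j+c_j\ge v_{j,0}.$$
Hence no closed block is used.

*Case II.* We keep an *active* block $j$ from one query to the next, and repeat the following two steps.

1. If there is no active block, or its path is fully revealed, run Search$(0)$ and make the opened block active.
2. Reveal the next set $S_{j,l}$ on the active path. Stop if $\mu(S_{j,l})\le\mu(S_{j,l-1})/9$.

Then we run Raise. At the stopping level, Eq. 9 and $\Gamma^2<3$ give $3\beta(S_{j,l})\le\beta(S_{j,l-1})$. So for every $l'>l$,
$$v_{j,l}\le\xi_j-G\beta(S_{j,l})\le v_{j,l'}.$$
The first inequality is strict unless $\mu(S_{j,l-1})=0$. In that event $b^{j,l}$ and $b^{j,l'}$ agree on the support of $\mu$, and the tie-breaking rule excludes $b^{j,l'}$.

A present block $i$ that stays closed has $\xi_i>\xi_j+d\mu_i$. Here $d=2G\ge G\Gamma$, so each of its vertices satisfies
$$v_{i,l'}\ge\xi_i-G\Gamma\mu_i>\xi_j\ge v_{j,l}.$$
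All open blocks other than $j$ are fully revealed.

In both cases, every optimal $\lambda$ that minimizes $\sum l\lambda_{i,l}$ is supported on revealed vertices. Applying the solver's rule to the revealed vertices alone therefore gives the same answer. By induction, all queries and the final output are functions of the revealed information.

**Few blocks are opened.** In Case I, Search opens at most $T=\tau$ blocks.

In Case II, at most 8 of the 16 children of a node carry more than $1/9$ of its mass. So step 2 stops with conditional probability at least $1/2$, and it runs at most $2T$ times in expectation. Every active block except the last uses $D$ of these steps. Hence Search opens at most $1+2\tau\le3\tau$ blocks in expectation.

In both cases, a Raise opens block $i$ with conditional probability at most $d\mu_i/\Delta$. All Raises together open at most $Td/\Delta=\tau$ blocks in expectation. By Markov's inequality, more than $k$ blocks are opened with probability at most $1/8$.

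**Many blocks are present.** The number $m$ of present blocks is binomial with mean $N(1-e^{-8k/N})$. Since $k/N\le1/2$, concavity shows that this mean is at least $2k(1-e^{-4})\ge1.96k$. The Chernoff bound gives
$$\Pr(m<3k/2)\le e^{-0.05k}<1/4.$$
Thus, with probability greater than $1/2$, at most $k$ blocks are open and $m\ge3k/2$. We work on this event from now on.

**Closed blocks cannot be guessed.** Condition on the revealed information and on all paths. This fixes the output $b$. The vectors $u^{i,l}$ are linearly independent, and $\sum_iu^{i,0}=G\mathbf 1$. Hence $b$ has at most one representation
$$b=\zeta\mathbf 1+\sum\lambda_{i,l}u^{i,l}\qquad\text{with}\qquad\sum\lambda_{i,l}=1.$$
Membership in the hull of the present vertices requires $\lambda\ge0$ and $\zeta=\sum\lambda_{i,l}\xi_i$. If a closed block has positive weight, this has probability zero, because the closed offsets are independent and have densities. So, almost surely, an output in $\mathcal H$ is a mixture of vertices of open blocks.

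**The gap.** Let $\chi=\epsilon/\rho\le1/2$. Extend the open blocks to a set $J$ of exactly $k$ blocks. Let $w'$ equal $n/k\le B$ on the $k$ samples $S_{i,D}$ with $i\in J$, and zero elsewhere. Then $\chi\mathbf 1+(1-\chi)w'\in\mathcal W$.

Each $u^{i,l}$ equals $G$ on $S_{i,D}$ and vanishes on the other blocks, so $\langle w',b\rangle\ge G/k$. In Case I, $\mathbb E[b]\ge G/N$. In Case II, $\mathbb E[b]\ge-G/N\ge G/N-2^{-13}G/k$. By Eq. 8,
$$R(b)\ge f(0)+\frac{2\chi G}N+\frac{2(1-\chi)G}k-2^{-13}\frac Gk.$$

For comparison, let $b^*\in\mathcal H$ be the average of the vertices $b^{i,0}$ over all $m$ present blocks. Then
$$0\le b^*\le\sigma+G/m\le G/k,\qquad\mathbb E[b^*]\le\sigma+G/N.$$
For every $w\in\mathcal W$, the vector $w-\chi\mathbf 1$ is nonnegative with mean $1-\chi$. So Eq. 8 gives
$$R^*\le R(b^*)\le f(0)+2\sigma+\frac{2\chi G}N+\frac{2(1-\chi)G}m+\frac{8G^2}{k^2}.$$
Subtracting, and using $m\ge3k/2$,
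$$R(b)-R^*\ge\frac Gk\Big(\frac13-\frac1{15}-\frac1{64}-2^{-13}\Big)>\frac G{5k}\ge\frac{G\max\{D,1\}}{165\,T}.$$

In Case I, $G\ge2^{-23}\log(1+r)$. In Case II, $G=1/16$ and $D$ is at least a universal multiple of $\min\{T,\log(1+r)\}$. This proves the theorem. ∎
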